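# Majority-based Bandwidth Selection for Estimators with Unknown Rates of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how to tune an estimator when no validation loss is available and the orders of its bias and variance are unknown. The proposed rule computes the estimator at randomly drawn tuning values and keeps the estimate around which the others cluster down to the finest scale. The maintained assumption is that the error is comparable, from above and below and with polynomial tail probabilities, to an unknown function of the tuning values.

Suppose that this function is a positive sum of monomials in $k$ tuning parameters, with arbitrary exponents and coefficients, and that enough values are drawn log-uniformly. The rule then attains its minimum, in probability, up to a factor that does not depend on the sample size. The factor is at most $(Ck)^{Ck}$, and no rule based on the estimates alone avoids exponential growth in $k$. For piecewise power laws, the rule attains the best rate possible for such rules when it is not known which tuning values carry which errors. Under further moment, identification and rate conditions, two subsample sizes recover the second-order optimal bandwidth of a semiparametric estimator, including its constant, without knowledge of its exponent. The conditions are verified for the average derivative estimator of a single-index model, given an expansion with unknown powers whose bias terms, for the last result, have a common sign.

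JEL Classification: C14

KEYWORDS: Bandwidth selection, oracle inequality, undersmoothing, subsampling, semiparametric, single-index model

## 1 Introduction

The subject of this paper is the choice of smoothing parameters for an estimator whose error cannot be observed. A semiparametric estimator of index coefficients is a leading case. No held-out observation measures its distance from the true coefficients, and the bandwidth that best fits the nuisance function need not suit the coefficients.

Goh (2009) approaches the problem by resampling, in a manner that goes back to Hall (1990). A bandwidth is optimized on resamples of size $m<n$ and then multiplied by $(m/n)^{1/3}$. The attraction is that no bias formula has to be estimated. However, the exponent $1/3$ must come from a higher-order expansion of the particular estimator, the same terms must dominate at sizes $m$ and $n$, and a pilot bandwidth must be supplied. The question behind the proposal is whether an estimator can be tuned optimally with none of this information.

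The answer given here starts from a feature of Goh's simulations, in which the estimator behaves in much the same way over a range of bandwidths near the optimum. Good tuning values give estimates that agree, because all are close to the target. Bad tuning values can agree closely only if their errors are of the same order. A majority vote, taken at every scale, therefore finds the good values unless too many bad ones share one order of error.

The basic assumption is that the error at the tuning value $h$ is comparable to an unknown function $\rho(h)$, from above and below, with polynomial tail probabilities. The estimates may be biased and arbitrarily dependent. Under this assumption the results are as follows.

1. A finite-sample bound holds for every $\rho$ (Theorem 1). It identifies the obstacle to tuning as a plateau of $\rho$ with at least as much mass as all better tuning values. No rule based on the estimates can pass such a plateau for every rearrangement of $\rho$ (Theorem 2).
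2. Suppose that $\log h$ is drawn uniformly from a convex set and that $\log\rho$ is convex in $\log h$. This covers every positive sum of monomials. With enough draws, the rule attains the order of $\min\rho$ with no logarithmic loss, uniformly over all such $\rho$. The logarithm of its oracle factor is optimal in the number $k$ of tuning parameters up to a factor of order $\log k$ (Theorem 3).
3. For piecewise power laws, the upper and lower bounds give the same rate. Refitting on subsamples improves this to the order of $\min\rho$ if the power law holds at the subsample sizes and the tuning values with vanishing error outweigh those with error of constant order (Theorem 4).
4. Under moment, identification and rate conditions, the selected estimate serves as a pilot from which two subsample sizes deliver the exact second-order optimal bandwidth, with its exponent unknown (Theorem 5).

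Three lines of earlier work are closest. The methods of Lepski (1990) and Goldenshluger and Lepski (2011) need only upper bounds on the bias. They require explicit bounds on the stochastic error, together with an ordering of the estimators or specially constructed auxiliary estimators. Over full smoothness classes a logarithmic loss can be unavoidable (Lepski, 1990; Efromovich and Low, 1996). The assumption made here is two-sided, so those lower bounds do not apply.

A second line looks for a stable region of estimates. It includes the minimum volatility method of Politis et al. (1999), the rule of Bickel and Sakov (2008), and the study of Hill plots on a logarithmic scale by Drees et al. (2000). Bakushinskii (1984) showed that regularization rules which ignore the noise level fail in the worst case. Bauer and Reiß (2008) obtained an average-case guarantee for one such rule, quasi-optimality, for a single spectral cut-off parameter. No earlier result appears to give the oracle order, from the estimates alone, for a general estimator with several tuning parameters.

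Third, Chierichetti et al. (2014) and Devroye et al. (2023) estimate a common centre from observations with unknown scales. They rely on independence and symmetry, neither of which is available here. Among the tools used below, majority balls and the volume bound for convex sublevel sets are found in Nemirovski and Yudin (1983). Random search over tuning values follows Bergstra and Bengio (2012), and extrapolation from two subsample sizes follows Danielsson et al. (2001).

Section 2 defines the rule and Section 3 states the general results. Section 4 treats the estimator of Powell et al. (1989), and Section 5 concludes. All proofs are in the appendix.

## 2 Setup

For each $h$ in a Borel set $H\subset(0,\infty)^k$, let $T(h)$ be an estimate computed from a sample $Z_1,\dots,Z_n$. It takes values in a separable normed space and is jointly measurable in $h$ and the data.

Errors are measured from a target $\theta^*$, which may be random. One choice is the parameter of interest $\theta_0$. For a root-$n$ consistent estimator a more informative choice is
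$$
\theta^*=\theta_0+\frac1n\sum_{i=1}^n\psi(Z_i), \tag{1}
$$
where $\psi$ is the influence function. In that case $T(h)-\theta^*$ consists of the higher-order terms that the bandwidth controls. The rule is the same for every target, and $\psi$ need not be known.

Let $\pi$ be a probability distribution on $H$. Draw $h_1,\dots,h_N$ independently from $\pi$ and independently of the data, and put $T_i\equiv T(h_i)$. Define
$$
\nu(z,r)\equiv\#\{i:\|T_i-z\|\le r\},\qquad
t_i\equiv\sup\{r>0:\nu(T_i,4r)\ge2\nu(T_i,r)\},
$$
with $\sup\emptyset=0$. For every $r>t_i$, a strict majority of the estimates within $4r$ of $T_i$ are within $r$ of it. The *majority estimate* is
$$
\hat\theta\equiv T_{\hat\imath},\qquad \hat\imath\equiv\arg\min_i t_i, \tag{2}
$$
with ties broken by the smallest index. The selected bandwidth is $h_{\hat\imath}$. Only the distances between the $N$ estimates enter (2).

In the lower bounds, a *rule based on the estimates* means any function, possibly randomized, of the entire map $h\mapsto T(h)$.

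## 3 Main Results

**Assumption 1** (Order of the error). There are a nonrandom Borel function $\rho:H\to(0,\infty)$ and constants $\rho_0>0$, $A\ge1$, $\gamma>0$ and $\eta\ge0$ with the following properties.

1. $\pi\{\rho\le\rho_0\}>0$.
2. If $h$ is drawn from $\pi$ independently of the data, then for all $\lambda\ge1$ and $r\ge\rho_0$,
$$
P\left[\frac{\|T(h)-\theta^*\|}{\rho(h)}\notin[\lambda^{-1},\lambda]\ \middle|\ \rho(h)\le r\right]\le A\lambda^{-\gamma}+\eta. \tag{3}
$$

None of these quantities is used by the rule. The function $\rho$ is called the *profile*. The level $\rho_0$ is the benchmark, typically a fixed multiple of $\inf\rho$. It is sufficient for (3) that the bound hold at each fixed $h$. The averaged form also allows bias terms to cancel on thin sets of bandwidths, and such cancellations do not count towards the benchmark. The term $\eta$ accommodates the error of a distributional approximation.

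The lower bound in (3) cannot be dropped. Let $H=[e^{-D},e^D]$ and $T(h)=1\{h>1\}$. Then $|T(h)-0|\le h$ and $|T(h)-1|\le h^{-1}$. Both upper bounds have minimum $e^{-D}$, yet nothing distinguishes the target $0$ from the target $1$.

Write
$$
V(x)\equiv\pi\{\rho\le\rho_0e^x\},\qquad M\equiv NV(0).
$$
Thus $M$ is the expected number of draws that meet the benchmark.

**Theorem 1** (Oracle Inequality). *Suppose Assumption 1 holds. Let $c\in(1,2)$, let $J\ge0$ be an integer, and for each integer $j\ge J$ let $w_j\in[0,j]$ satisfy*
$$
V(j+w_j)\le cV(j-w_j). \tag{4}
$$
*Then, with $C$ depending only on $c$ and $\gamma$,*
$$
P\left[\|\hat\theta-\theta^*\|>5e^J\rho_0\right]\le C\Big(A\sum_{j\ge J}e^{-\gamma w_j}+\frac1M\Big)+2N\eta .
$$

*Proof.* Appendix A.2.

Condition (4) says that a band of error levels around $\rho_0e^j$ has less mass than the levels below it. The next result shows that the threshold $2$ for $c$ belongs to the problem and not to the rule.

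**Theorem 2** (Plateaus). *Let $\pi$ be nonatomic and let $\rho$ be any profile. Suppose that for some $r>0$ and $\Lambda\ge1$,*
$$
\pi\{r/\Lambda\le\rho\le\Lambda r\}\ge\pi\{\rho<r/\Lambda\}.
$$
*Then there are a profile $\rho'$, with the same distribution as $\rho$ under $\pi$, and a real family $T$ that satisfies (3) both for target $0$ with profile $\rho$ and for target $r$ with profile $\rho'$. Here $\gamma>0$ is arbitrary, $A=(2\Lambda)^\gamma$ and $\eta=0$. In one of the two cases, any given rule based on the estimates errs by at least $r/2$ with probability at least $1/2$.*

*Proof.* Appendix A.3.

Asymptotic expansions commonly lead to profiles of the form
$$
\rho(h)=\sum_j c_j\,h_1^{a_{j1}}\cdots h_k^{a_{jk}},\qquad c_j>0. \tag{5}
$$
For any number of terms, any real exponents and any dependence of the $c_j$ on $n$, the logarithm of (5) is convex in $\log h\equiv(\log h_1,\dots,\log h_k)$. Convexity alone is enough to give (4).

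**Theorem 3** (Unknown Exponents).

1. *Suppose Assumption 1 holds, $\log h$ is uniform on a convex body in $\mathbb R^k$, and $\log\rho$ is convex in $\log h$. Then for all $\lambda\ge1$, with $C$ depending only on $\gamma$,*
$$
P\left[\|\hat\theta-\theta^*\|>\lambda\rho_0\right]\le C\Big(Ak\,\lambda^{-\gamma/(6k)}+\frac1M\Big)+2N\eta. \tag{6}
$$
2. *For every $k$ and $\gamma$ there are two problems satisfying the conditions of part 1, with $A=2^\gamma$, $\eta=0$ and profiles that are single monomials, with the following property. In one of the two, any given rule based on the estimates errs by at least $\frac12e^{k/\gamma}\min\rho$ with probability at least $1/2$.*

*Proof.* Appendix A.4.

Fix $A$, $\gamma$ and a confidence level, and let $1/M$ and $N\eta$ be small. Then (6) gives an oracle factor of at most $(Ck)^{Ck}$, whatever the sample size, exponents and coefficients. These quantities affect only the number of draws required. If $\log\rho$ is $B$-Lipschitz in $\log h$ and the convex body has diameter $D$, then shrinking the body towards a minimizer shows that
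$$
M\ge N(1+BD)^{-k}\quad\text{for}\quad\rho_0=e\min\rho. \tag{7}
$$
With bounded exponents and bandwidths between two powers of $n$, the term $1/M$ therefore vanishes once $N/(\log n)^k\to\infty$.

For normally distributed estimates, only the shape of the mean squared error has to be checked. The following is immediate from Theorem 3, Markov's inequality and Lemma 2 below.

**Corollary 1** (Gaussian Estimates). *Let $\log h$ be uniform on a convex body. Suppose each $T(h)-\theta^*$ is a real, nondegenerate normal variable whose root mean square is within a factor $\Lambda$ of a function of the form (5). Then (6) holds with $\gamma=1$, $\eta=0$ and $A$ an absolute multiple of $\Lambda$, for every $\rho_0>\min\rho$.*

A profile need not be convex on the logarithmic scale. For example, a bias may be governed by the smaller of two bandwidths. To cover such cases, let $\mathcal A\subset\mathbb R^k$ be a compact convex polytope with nonempty interior. Let $\varphi$ be continuous on $\mathcal A$ and affine on each of finitely many polytopes covering it. Define
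$$
\varphi^\circ\equiv\max\big\{\ell\in[\min\varphi,\max\varphi]:\operatorname{vol}\{\varphi=\ell\}\ge\operatorname{vol}\{\varphi<\ell\}\big\}.
$$
The set on the right is finite and contains $\min\varphi$. Write $n^a\equiv(n^{a_1},\dots,n^{a_k})$, and let $T_m(h)$ be the estimate computed from the first $m$ observations.

**Theorem 4** (Piecewise Power Laws). *Let $\mathcal A$, $\varphi$, $A$ and $\gamma$ be fixed as $n\to\infty$.*

1. *Let $h=n^a$ with $a$ uniform on $\mathcal A$. Suppose Assumption 1 holds with $\rho=n^{\varphi(a)}$, $\rho_0=en^{\varphi^\circ}$ and $\eta=\eta_n$. If $N/(\log n)^k\to\infty$ and $N\eta_n\to0$, then $\hat\theta-\theta^*=O_p(n^{\varphi^\circ})$.*
2. *If $A\ge2^\gamma$, no rule based on the estimates attains $o_p(n^{\varphi^\circ})$ uniformly over the problems that satisfy Assumption 1 for a profile with the same distribution as this one.*
3. *Suppose that for all $m$, $a\in\mathcal A$ and $\lambda\ge1$,*
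$$
P\left[m^{-\varphi(a)}\|T_m(m^a)-\theta_0\|\notin[\lambda^{-1},\lambda]\right]\le A\lambda^{-\gamma}+\eta_m,
$$
*and that $\operatorname{vol}\{\varphi=0\}<\operatorname{vol}\{\varphi<0\}$. Draw $N$ points $(u,ua)$ uniformly from $\{(u,ua):\frac12\le u\le1,\ a\in\mathcal A\}$, and apply (2) to the estimates $T_m(m^a)$ with $m=\lceil n^u\rceil$. If $N/(\log n)^{k+1}\to\infty$ and $N\max_{\sqrt n\le m\le n}\eta_m\to0$, then*
$$
\hat\theta-\theta_0=O_p(n^{\min\varphi}).
$$

*Proof.* Appendix A.5.

Parts 2 and 3 isolate one contribution of subsampling. An error that does not respond to the bandwidth still responds to the sample size, so varying $m$ breaks up a plateau that the full-sample estimates cannot pass.

A second contribution is the leading constant of the optimal bandwidth. Let the observations be independent and identically distributed, and let $T_m(h)$ be real, symmetric in them and square integrable. For a square-integrable $\psi$ with mean zero, define
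$$
R_m(h)\equiv T_m(h)-\theta_0-\frac1m\sum_{i=1}^m\psi(Z_i),\qquad
Q_m(h)\equiv\big(ET_m(h)-\theta_0\big)^2+\sum_{j=2}^m\zeta_j(h).
$$
Here $\zeta_j(h)$ is the total variance of the terms of order $j$ in the Hoeffding decomposition of $T_m(h)$. Thus $Q_m$ is the squared bias plus the nonlinear part of the variance, the two quantities balanced by Powell and Stoker (1996).

Put $q\equiv\lceil\exp((\log\log n)^2)\rceil$. Discard fewer than $q^5=o(n)$ observations so that $q^5$ divides the number retained, and from here on let $n$ denote that number. Set $m_1\equiv n/q^2$ and $m_2\equiv n/q^4$. For $m\in\{m_1,m_2\}$, split the sample into $n/(qm)$ square arrays, each with $q\times q$ cells of $m/q$ observations. Every row and every column is then a subsample of size $m$.

Let $\bar T_m(h)$ be the average of the estimates computed on all rows. For array $g$, let $\Delta_g(h)$ be the sum of its row estimates minus the sum of its column estimates, divided by $\sqrt{2q}$. Define
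$$
\hat Q_m(h)\equiv\big(\bar T_m(h)-\hat\theta\big)^2+\frac{qm}{n}\sum_g\Delta_g(h)^2. \tag{8}
$$
The unknown influence function cancels from both terms. Let $\hat h_m$ minimize (8) over a finite grid $G_m$, and set, coordinate by coordinate,
$$
\tilde h\equiv\hat h_{m_1}^2/\hat h_{m_2}. \tag{9}
$$

**Assumption 2** (Second-order criterion).

1. The size of $G_m$ is at most a power of $\log m$. For large $m$ and all $h\in G_m$, $Q_m(h)>0$ and $ER_m(h)^4\le CQ_m(h)^2$.
2. There are bandwidths $h^*_{m,l}=c_lm^{-a_l}$, $l=1,\dots,k$, such that any sequence $h_m\in G_m$ with $Q_m(h_m)/\min_{G_m}Q_m\to1$ satisfies $h_{m,l}/h^*_{m,l}\to1$ for each $l$.
3. For the target (1) and for $m\in\{m_1,m_2\}$, $\hat\theta-\theta^*=o_p(\min_{G_m}Q_m^{1/2})$.

Part 3 asks for a pilot that is more accurate at size $n$ than the best estimator at size $n^{1-o(1)}$. When the optimal error is a negative power of the sample size, a pilot with a suboptimal exponent fails this requirement, while a pilot of the optimal order meets it. Theorem 3 supplies such a pilot.

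**Theorem 5** (Exact Bandwidth). *Under Assumption 2, $\tilde h_l/h^*_{n,l}\to1$ in probability for each $l$.*

*Proof.* Appendix A.6.

## 4 Application to Average Derivatives

Let $Z_i=(Y_i,X_i)$ be a random sample, where $X\in\mathbb R^k$ has density $f$ and $\mu(x)\equiv E[Y|X=x]$. In a single-index model, $E[f(X)\nabla\mu(X)]$ is proportional to the vector of index coefficients. Its first coordinate $\theta_0$ is considered here, and the others are treated in the same way. With a separate bandwidth for each regressor and $|h|\equiv h_1\cdots h_k$, the estimator of Powell et al. (1989) is
$$
T_n(h)=\binom n2^{-1}\sum_{i<j}p_h(Z_i,Z_j),\qquad
p_h(Z_1,Z_2)\equiv-\frac{Y_1-Y_2}{h_1|h|}\,(\partial_1K)\Big(\frac{X_1-X_2}{h}\Big).
$$

**Assumption 3** (Average derivative).

1. $Y$ and $f$ are bounded, and $E[f(X)\operatorname{Var}(Y|X)]>0$. The kernel $K$ is even, continuously differentiable and compactly supported, and it integrates to one.
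2. There are constants $b_l\ne0$, $s_l>0$ and $\delta>0$ such that, as $\bar h\equiv\max_lh_l\to0$,
$$
Ep_h-\theta_0=\sum_lb_lh_l^{s_l}+O\big(\bar h^\delta b(h)\big),\qquad b(h)\equiv\sum_l|b_l|h_l^{s_l}.
$$
3. For a bounded $\psi$ with mean zero, the function $r_h(Z_1)\equiv2E[p_h|Z_1]-2Ep_h-\psi(Z_1)$ satisfies $Er_h^2=O(b(h)/h_1)$ as $\bar h\to0$.

For a product kernel and sufficiently smooth $f$ and $\mu f$, parts 2 and 3 are Taylor expansions. Every $s_l$ then equals the order of the kernel, provided that the $b_l$ do not vanish. The assumption also permits unequal and fractional $s_l$, and the procedure uses none of them.

Put $\tau_n\equiv\exp(-\sqrt{\log n})$ and
$$
H_n\equiv\{h:\bar h\le\tau_n,\ n^2|h|\ge\tau_n^{-1}\}.
$$
This set is a simplex in $\log h$. Draw $N=\lceil(\log n)^{k+1}\rceil$ values of $\log h$ uniformly from it. Let $G_m$ consist of those $h\in H_m$ for which $(\log m)\log h\in\mathbb Z^k$.

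**Theorem 6** (Automatic Undersmoothing). *Suppose Assumption 3 holds, and let*
$$
\alpha\equiv\Big(1+\frac1{s_1}+\frac12\sum_l\frac1{s_l}\Big)^{-1}.
$$

1. *The majority estimate satisfies*
$$
\hat\theta=\theta_0+\frac1n\sum_{i=1}^n\psi(Z_i)+O_p(n^{-\alpha}).
$$
*In particular, if $\alpha>1/2$, then $\sqrt n(\hat\theta-\theta_0)$ converges in distribution to $N(0,E\psi^2)$.*
2. *If the $b_l$ have a common sign, then $\min_{H_n}ER_n(h)^2$ is of exact order $n^{-2\alpha}$. Moreover, the ratio of $\tilde h$ to any minimizer tends to one in probability in each coordinate.*

*Proof.* Appendix A.7.

## 5 Conclusion

When the error of an estimator is comparable, in the sense of Assumption 1, to a sum of powers of its tuning parameters, the estimates alone contain enough information to attain the best order of error. No exponent, standard error or pilot is needed. Under the conditions of Theorems 4 and 5, subsampling adds two things: it breaks up plateaus, and it supplies the leading constant of the optimal bandwidth.

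The results have several limits. The bounds hold in probability, not in mean square, and their constants have not been optimized or examined by simulation. Theorem 5 concerns the bandwidth $\tilde h$ and makes no claim about the risk of $T_n(\tilde h)$. A factor $\log k$ separates the exponents in the two parts of Theorem 3. Finally, Assumption 1 has not been verified for the estimators of Ichimura (1993) and Klein and Spady (1993). Doing so would require expansions that are valid over the whole range of bandwidths searched.

## A Appendix

The constant $C$ may change from line to line.

### A.1 Lemmas

**Lemma 1.** *Suppose that a point $z$ and a radius $r_0>0$ satisfy $\nu(z,9r)<2\nu(z,r)$ for all $r\ge r_0$. Then $\|\hat\theta-z\|\le5r_0$.*

*Proof.* We first show that for all $i$ and $j$,
$$
\|T_i-T_j\|\le2\max(t_i,t_j). \tag{10}
$$
Let $D\equiv\|T_i-T_j\|>0$ and $r\in[D/3,D/2)$. The balls of radius $r$ about $T_i$ and $T_j$ are disjoint, and both lie within $4r$ of either centre. Suppose the ball about $T_i$ contains no more estimates than the other. Then $\nu(T_i,4r)\ge2\nu(T_i,r)$, so $t_i\ge r$. Hence $\max(t_i,t_j)\ge r$ in either case, and letting $r\uparrow D/2$ gives (10).

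The hypothesis forces $\nu(z,r_0)\ge1$, so some $T_i$ lies within $r_0$ of $z$. For $r\ge2r_0$,
$$
\nu(T_i,4r)\le\nu(z,9r/2)<2\nu(z,r/2)\le2\nu(T_i,r).
$$
Therefore $t_{\hat\imath}\le t_i\le2r_0$. By (10), $\|\hat\theta-T_i\|\le4r_0$. ∎

**Lemma 2.** *If $\mathcal Z$ is standard normal, $a\in\mathbb R$ and $\sigma,\epsilon>0$, then $P[|a+\sigma\mathcal Z|\le\epsilon(|a|+\sigma)]\le C\epsilon$ for an absolute constant $C$.*

*Proof.* It suffices to take $\sigma=1$ and $\epsilon\le1/4$. The event confines $\mathcal Z$ to an interval of length $2\epsilon(|a|+1)$ whose points have absolute value at least $(3|a|-1)/4$. The normal density on this interval is at most $C/(|a|+1)$. ∎

**Lemma 3** (Döbler and Peccati (2017, Theorem 1.3), symmetric case of order two). *Let $W$ be a degenerate symmetric U-statistic of order two in $n$ independent and identically distributed observations, with $EW^2=1$ and $EW^4<\infty$. Its Wasserstein distance from $N(0,1)$ is at most $C(|EW^4-3|^{1/2}+n^{-1/2})$ for an absolute constant $C$.*

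### A.2 Proof of Theorem 1

Fix an integer $w_*\ge\max(4,2/\gamma)$. We may assume that $\eta<1$ and that every $w_j\ge w_*$, since otherwise the bound exceeds one for a suitable $C$. By (4), $V(j+w_*)\le2V(j)$ for all integers $j\ge J$. Iterating from $\lfloor x\rfloor$ gives
$$
V(x+t)\le4e^{\gamma t/2}V(x),\qquad x\ge J,\ t\ge0. \tag{11}
$$

Define
$$
\ell_i\equiv\log\frac{\rho(h_i)}{\rho_0},\qquad e_i\equiv\log\frac{\|T_i-\theta^*\|}{\rho_0},\qquad\xi_i\equiv e_i-\ell_i .
$$
Let $F(x)\equiv\#\{i:\ell_i\le x\}$ and $S(x)\equiv\#\{i:e_i\le x\}$. Since $9e<e^4$, Lemma 1 with $z=\theta^*$ and $r_0=\rho_0e^J$ gives the required error bound whenever
$$
S(j+4)<2S(j)\quad\text{for all integers }j\ge J. \tag{12}
$$
Put $\epsilon\equiv(2-c)/8$. We show that (12) holds outside three events of small probability.

*First event.* Define $s_0$ by $Ae^{-\gamma s_0}=\eta$, with $s_0=\infty$ if $\eta=0$. Letting $r\to\infty$ in (3) shows that $\max_i|\xi_i|\le s_0$ except with probability at most $2N\eta$. By considering $s<s_0$ and $s\ge s_0$ separately, we also obtain from (3) that
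$$
P[\ell_i\le x,\ s<|\xi_i|\le s_0]\le2Ae^{-\gamma s}V(x),\qquad x,s\ge0. \tag{13}
$$

*Second event.* The $\ell_i$ are independent with distribution function $V$. Hence $F(\cdot)$ has the law of $N\,\mathbb U(V(\cdot))$, where $\mathbb U$ is the empirical distribution function of $N$ uniform variables. The process $\mathbb U(t)/t$ is a reverse martingale with mean one and variance at most $1/(Nt)$. By Doob's inequality,
$$
|F(x)-NV(x)|\le\epsilon NV(x)\quad\text{for all }x\ge0, \tag{14}
$$
except with probability at most $1/(\epsilon^2M)$.

*Third event.* Fix $j\ge J$ and write $w=w_j$. Let $D_j$ count the indices with $|\xi_i|\le s_0$ for which either

- $\ell_i\le j-w$ and $e_i>j$, or
- $\ell_i>j+w$ and $e_i\le j+4$.

In the first case $|\xi_i|>w$. In the second, $\ell_i\in(j+w+t,\,j+w+t+1]$ for some integer $t\ge0$, and then $|\xi_i|>w+t-4\ge0$. By (13), (11) and (4),
$$
\frac{ED_j}{N}\le2Ae^{-\gamma w}V(j-w)+2A\sum_{t\ge0}e^{-\gamma(w+t-4)}V(j+w+t+1)\le CAe^{-\gamma w}V(j-w).
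$$
This step uses only expectations, so the dependence among the $T_i$ plays no role. By Markov's inequality,
$$
D_j\le\epsilon NV(j-w_j)\quad\text{for all }j\ge J, \tag{15}
$$
except with probability at most $CA\epsilon^{-1}\sum_{j\ge J}e^{-\gamma w_j}$.

Outside the three events, (4), (14) and (15) give
$$
S(j+4)\le F(j+w_j)+D_j\le\big(c(1+\epsilon)+\epsilon\big)NV(j-w_j)
$$
and
$$
S(j)\ge F(j-w_j)-D_j\ge(1-2\epsilon)NV(j-w_j).
$$
Our choice of $\epsilon$ ensures that $c(1+\epsilon)+\epsilon<2(1-2\epsilon)$. Since $V(j-w_j)\ge V(0)>0$, (12) follows. ∎

### A.3 Proof of Theorem 2

Let $B_1\equiv\{\rho<r/\Lambda\}$. As $\pi$ is nonatomic, there is a set $B_2\subset\{r/\Lambda\le\rho\le\Lambda r\}$ with $\pi(B_2)=\pi(B_1)$. Up to null sets, there is a measure-preserving involution $\iota$ that exchanges $B_1$ and $B_2$ and fixes all other points. Put $\rho'\equiv\rho\circ\iota$ and
$$
T(h)\equiv\begin{cases}r+\rho'(h),&h\in B_2,\\-\rho(h),&h\notin B_2.\end{cases}
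$$

Consider target $0$. The ratio $|T|/\rho$ equals one off $B_2$. On $B_2$ we have $|T|\in[r,2r]$, so the ratio lies in $[1/\Lambda,2\Lambda]$.

Now consider target $r$. The ratio $|T-r|/\rho'$ equals one on $B_2$ and lies in $[1/\Lambda,2\Lambda]$ on $B_1$. Elsewhere it equals $1+r/\rho\in[1,1+\Lambda]$.

Thus (3) holds in both cases with the stated constants. The map $T$ is the same in both, so the output of any rule has the same law. That output cannot be at distance less than $r/2$ from both $0$ and $r$. ∎

### A.4 Proof of Theorem 3

*Part 1.* Write $v=\log h$ and $\ell(v)\equiv\log(\rho/\rho_0)$, and choose $v^\circ$ with $\ell(v^\circ)\le0$. For $t\ge1$ and $y\ge0$, convexity shows that the map $v\mapsto v^\circ+(v-v^\circ)/t$ sends $\{\ell\le ty\}$ into $\{\ell\le y\}$. Hence
$$
V(ty)\le t^kV(y).
$$
Take $w_j=j/(6k)$. Then
$$
\frac{V(j+w_j)}{V(j-w_j)}\le\Big(1+\frac2{6k-1}\Big)^k\le e^{2/5}<\frac32,
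$$
so (4) holds with $c=3/2$. In addition,
$$
\sum_{j\ge J}e^{-\gamma j/(6k)}\le\Big(1+\frac{6k}\gamma\Big)e^{-\gamma J/(6k)}.
$$
For $\lambda\ge5$, apply Theorem 1 with $J=\lfloor\log(\lambda/5)\rfloor$. For $\lambda<5$, the bound is trivial when $C$ is large enough.

*Part 2.* Let $D\equiv k/\gamma$ and let $v=\log h$ be uniform on the simplex $\{v_l\ge0,\ \sum_lv_l\le D\}$. Put $v_0\equiv D-\sum_{l=1}^kv_l$. The profiles $\rho\equiv e^{-v_1}$ and $\rho'\equiv e^{-v_0}$ are monomials in $h$, and both have minimum $e^{-D}$. Define
$$
T\equiv\begin{cases}-e^{-v_1},&v_1\ge v_0,\\1+e^{-v_0},&v_1<v_0.\end{cases}
$$

For target $0$ and profile $\rho$, the quantity $\xi\equiv\log(|T|/\rho)$ vanishes when $v_1\ge v_0$. Otherwise $0\le\xi\le v_0+\log2$. Conditioning on a sublevel set of $\rho$ amounts to conditioning on $v_1\ge a$ for some $a\in[0,D)$. This leaves a uniform distribution on a simplex of side $D-a$, so for $s\ge0$,
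$$
P[v_0>s\mid v_1\ge a]=\Big(1-\frac s{D-a}\Big)_+^k\le e^{-\gamma s}.
$$
Thus (3) holds with $A=2^\gamma$, $\eta=0$ and any $\rho_0>e^{-D}$. By symmetry it also holds for target $1$ and profile $\rho'$. As in Appendix A.3, any rule errs by at least $\frac12=\frac12e^{k/\gamma}e^{-D}$, with probability at least $1/2$, in one of the two problems. ∎

### A.5 Proof of Theorem 4

*Part 1.* Let $\Psi(y)$ be the fraction of $\mathcal A$ on which $\varphi\le\varphi^\circ+y$. It is positive for $y>0$. It is also piecewise polynomial with finitely many pieces, as one sees by dividing $\mathcal A$ into simplices on which $\varphi$ is affine.

We claim that there are $c\in(1,2)$ and $\epsilon\in(0,1)$ such that
$$
\Psi((1+\epsilon)y)\le c\,\Psi((1-\epsilon)y)\quad\text{for all }y>0. \tag{16}
$$
If not, there are $\epsilon_i\to0$ and $y_i\to y\in[0,\infty]$ along which the ratio $\Psi((1+\epsilon_i)y_i)/\Psi((1-\epsilon_i)y_i)$ has lower limit at least $2$. There are three cases.

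- If $y=\infty$, the ratio is eventually one.
- If $y=0$, the ratio tends to one, because $\Psi$ is a nonzero polynomial just to the right of zero.
- Otherwise its upper limit is at most $\Psi(y)/\Psi(y-)$, which is less than $2$ by the definition of $\varphi^\circ$.

Each case is a contradiction, which proves (16).

Now $V(x)=\Psi((1+x)/\log n)$. Taking $y=(1+j)/\log n$ in (16) gives (4) with $w_j=\epsilon j$. Since $\varphi$ is Lipschitz and $\rho_0\ge e\min\rho$, (7) shows that $M\to\infty$. Theorem 1 therefore gives
$$
\limsup_n P\left[\|\hat\theta-\theta^*\|>5e^{J+1}n^{\varphi^\circ}\right]\le CA\sum_{j\ge J}e^{-\gamma\epsilon j}.
$$
The right side tends to zero as $J\to\infty$.

*Part 2.* Apply Theorem 2 with $\Lambda=1$ and $r=n^{\varphi^\circ}$.

*Part 3.* The function $\tilde\varphi(u,z)\equiv u\varphi(z/u)$ is continuous and piecewise affine on the stated polytope in $\mathbb R^{k+1}$. The ratio of $m^{\varphi(a)}$ to $n^{u\varphi(a)}$ is bounded away from zero and infinity. Hence the hypotheses of part 1 hold for $\tilde\varphi$, with target $\theta_0$ and a larger $A$.

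Under the uniform distribution on this polytope, $a$ is uniform on $\mathcal A$ and independent of $u$, and $u$ has a density. It follows that $u\varphi(a)$ has no atom at any nonzero level. By hypothesis, its mass at zero is less than its mass below zero. Therefore $\tilde\varphi^\circ=\min\tilde\varphi$, and this equals $\min\varphi$ because $\min\varphi<0$. Part 1 completes the proof. ∎

### A.6 Proof of Theorem 5

Fix $m\in\{m_1,m_2\}$ and put $\beta(h)\equiv ET_m(h)-\theta_0$. The rows partition the sample, so for the target (1), $\bar T_m(h)-\theta^*$ is an average of $n/m\ge q^2$ independent copies of $R_m(h)$. It has mean $\beta(h)$ and, by part 1 of Assumption 2, variance at most $CQ_m(h)/q^2$.

Note that $|G_m|/q\to0$ and $\beta(h)^2\le Q_m(h)$. Chebyshev's inequality, a union bound and part 3 of Assumption 2 then give
$$
\max_{h\in G_m}\frac{\big|(\bar T_m(h)-\hat\theta)^2-\beta(h)^2\big|}{Q_m(h)}\xrightarrow{p}0. \tag{17}
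$$

Within an array, the rows are mutually independent, and so are the columns. A row and a column share $m/q$ observations. By the Hoeffding decomposition, the covariance of their estimates is $\sum_{j\ge1}\zeta_j\binom{m/q}j\big/\binom mj$. Hence
$$
E\Delta_g^2=\sum_{j\ge1}\zeta_j\left(1-q\binom{m/q}j\Big/\binom mj\right).
$$
The factor in parentheses is zero for $j=1$ and lies in $[1-1/q,1]$ for $j\ge2$.

Every observation in an array belongs to exactly one row and one column. Thus $\Delta_g$ is unchanged when $T_m$ is replaced by $R_m-\beta$. Each of its two sums then has $q$ independent centred terms, which gives $E\Delta_g^4\le C\,ER_m^4\le CQ_m^2$.

There are at least $q$ independent arrays. Another application of Chebyshev's inequality and the union bound, combined with (17), yields
$$
\max_{h\in G_m}\big|\hat Q_m(h)/Q_m(h)-1\big|\xrightarrow{p}0 .
$$
It follows that $Q_m(\hat h_m)/\min_{G_m}Q_m\to1$ in probability. By part 2 of Assumption 2, $\hat h_{m,l}/h^*_{m,l}\to1$ in probability. Finally, $m_1^2/m_2=n$, so $(h^*_{m_1,l})^2/h^*_{m_2,l}=h^*_{n,l}$. ∎

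### A.7 Proof of Theorem 6

All bounds below are uniform over $h\in H_n$ for large $n$, and $\tau\equiv\tau_n$. Put
$$
\beta_0(h)\equiv\sum_lb_lh_l^{s_l},\qquad\bar\sigma(h)\equiv\frac1{nh_1|h|^{1/2}},\qquad\rho\equiv b+\bar\sigma .
$$
The Hoeffding decomposition gives $R_n(h)=\beta(h)+\bar r_h+U_h$. Here $\beta$ is the bias, $\bar r_h$ is the sample mean of $r_h$, and $U_h$ is the degenerate U-statistic with kernel
$$
p_h-E[p_h|Z_1]-E[p_h|Z_2]+Ep_h\equiv d_{12}/h_1 .
$$

*Step 1: the linear remainder.* Part 1 of Assumption 3 gives $|p_h|\le C/(h_1|h|)$ and $E[\,|p_h|\mid Z_1]\le C/h_1$. In particular, $|r_h|\le C/h_1$. By part 3,
$$
E\bar r_h^2\le\frac{Cb}{nh_1}=Cb\bar\sigma|h|^{1/2}\le C\tau^{1/2}\rho^2, \tag{18}
$$
$$
E\bar r_h^4\le\frac{3(Er_h^2)^2}{n^2}+\frac{Er_h^4}{n^3}\le C(b^2\bar\sigma^2+b\bar\sigma^3)\le C\rho^4. \tag{19}
$$

*Step 2: the degenerate term.* A change of variables and the continuity of translation in $L^2$ show that, as $\bar h\to0$,
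$$
h_1^2|h|\,Ep_h^2\to\kappa\equiv2E[f(X)\operatorname{Var}(Y|X)]\int(\partial_1K)^2>0 .
$$
The projections of $h_1p_h$ are bounded. Hence $Ed_{12}^2\sim\kappa/|h|$ and $\sigma^2\equiv EU_h^2\sim2\kappa\bar\sigma^2$.

We also have $|d_{12}|\le C/|h|$ and $E[\,|d_{12}|\mid Z_1]\le C$. Expand $E(\sum_{i<j}d_{ij})^4$. By degeneracy, a term vanishes if some index appears only once. The remaining terms are of the following types.

| Term | Number of terms | Expectation |
|---|---|---|
| $d_{12}^2d_{34}^2$ | $3\binom n2\binom{n-2}2$ | $(Ed_{12}^2)^2$ |
| $d_{12}^4$ | $O(n^2)$ | $O(\lvert h\rvert^{-3})$ |
| $d_{12}^2d_{13}^2$ and $d_{12}^2d_{13}d_{23}$ | $O(n^3)$ | $O(\lvert h\rvert^{-2})$ |
| $d_{12}d_{23}d_{34}d_{41}$ | $O(n^4)$ | $O(\lvert h\rvert^{-1})$ |

Consequently,
$$
\big|E(U_h/\sigma)^4-3\big|\le C\Big(\frac1n+\frac1{n^2|h|}+|h|\Big)\le C\tau. \tag{20}
$$
Combine Lemma 3 with (18), (20) and part 2 of Assumption 3. For each $h$, there is a coupling with a standard normal $\mathcal Z$ such that
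$$
E\big|R_n(h)-\beta_0(h)-\sigma\mathcal Z\big|\le C\tau^{\delta'}\rho(h),\qquad\delta'\equiv\min(\delta,1/4). \tag{21}
$$

*Step 3: the profile.* At $h_l^\circ\equiv n^{-\alpha/s_l}$, both $b$ and $\bar\sigma$ are constant multiples of $n^{-\alpha}$. Since $\alpha\sum_l1/s_l<2$, any fixed neighbourhood of $\log h^\circ$ lies in $\log H_n$ for large $n$. Take $\rho_0=C_0n^{-\alpha}$, with $C_0$ so large that $\rho\le\rho_0$ on a unit cube about $\log h^\circ$. The volume of $\log H_n$ is $O((\log n)^k)$, so $M\to\infty$.

For $r\ge\rho_0$, let $\mathcal S$ be the convex set $\{\log h:h\in H_n,\ \rho(h)\le r\}$. The length of its chords parallel to axis $l$ is a concave function on its projection along that axis, and this function has maximum at least one. The projection therefore has $(k-1)$-dimensional volume at most $k\operatorname{vol}(\mathcal S)$.

Suppose that $|\beta_0|\le\epsilon b$ with $\epsilon\le1/(2k)$, and let $l$ index the largest term of $b$. Then
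$$
\Big|1+\frac{\sum_{j\ne l}b_jh_j^{s_j}}{b_lh_l^{s_l}}\Big|\le k\epsilon .
$$
Given the other coordinates, this confines $\log h_l$ to an interval of length at most $C\epsilon$. Summing over $l$ and using the bound on the projections gives
$$
\pi\big[\,|\beta_0|\le\epsilon b\mid\rho\le r\big]\le C\epsilon. \tag{22}
$$
After enlarging $C$, this holds for every $\epsilon>0$.

*Step 4: proof of part 1.* Since $E|R_n|\le C\rho$, we have $P[|R_n|>\lambda\rho]\le C/\lambda$ at each $h$. For the lower tail, put $\epsilon\equiv\lambda^{-1}+\tau^{\delta'/2}$. We may assume that $\epsilon\le1$. By (21) and Markov's inequality, at each $h$,
$$
P[|R_n|<\rho/\lambda]\le P[|\beta_0+\sigma\mathcal Z|\le\epsilon\rho]+C\tau^{\delta'/2}.
$$
If $|\beta_0|>\sqrt\epsilon\,b$, then $\epsilon\rho\le C\sqrt\epsilon\,(|\beta_0|+\sigma)$, and Lemma 2 bounds the first term on the right by $C\sqrt\epsilon$. By (22), the remaining bandwidths have conditional probability at most $C\sqrt\epsilon$.

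Assumption 1 therefore holds for the target (1), with $\gamma=1/2$, a fixed $A$ and $\eta=C\tau^{\delta'/4}$. The profile has the form (5), and $N\eta\to0$. Part 1 now follows from Theorem 3 and the central limit theorem.

*Step 5: proof of part 2.* When the $b_l$ have a common sign, $|\beta_0|=b$. Write $h_l=m^{-\alpha/s_l}e^{u_l}$. By Step 2, (18) and part 2 of Assumption 3, both $Q_m(h)$ and $ER_m(h)^2$ equal $(1+o(1))\,m^{-2\alpha}\Phi(u)$ uniformly on $H_m$, where
$$
\Phi(u)\equiv\Big(\sum_l|b_l|e^{s_lu_l}\Big)^2+2\kappa\exp\Big(-2u_1-\sum_lu_l\Big).
$$
The function $\Phi$ is strictly convex and tends to infinity as $\|u\|\to\infty$. It thus has a unique minimizer $u^*$.

By Step 3, any fixed neighbourhood of $u^*$ eventually corresponds to bandwidths in $H_m$. The mesh of $G_m$ in $u$ tends to zero, and $|G_m|=O((\log m)^{2k})$. Hence $\min_{H_n}ER_n^2\sim n^{-2\alpha}\Phi(u^*)$. Moreover, every asymptotically minimizing sequence, on $H_m$ or on $G_m$, is equivalent to
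$$
h^*_{m,l}\equiv e^{u_l^*}m^{-\alpha/s_l}.
$$

This verifies part 2 of Assumption 2. Part 1 of that assumption follows from (19), (20) and $Q_m\asymp\rho^2$. Part 3 follows from Step 4, because $n^{-\alpha}=o(m^{-\alpha})$ for $m\in\{m_1,m_2\}$. Theorem 5 completes the proof. ∎
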